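# Mini-batch SGD beyond the spectrum: exact stability, sample savings from momentum, and a 4/3 law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-ball momentum is commonly understood to let SGD use larger batches, but not fewer samples. We show that this holds in the noise models used to study the question and fails for general data. For interpolating least squares of effective rank at least two, we compare the numbers of samples $S_{\rm sgd}$ and $S_{\rm hb}$ that optimally tuned SGD needs, without and with constant momentum, per constant-factor decrease of the mean loss. We prove that 1) $S_{\rm sgd}=O(S_{\rm hb}^{4/3})$ for every data distribution, and the exponent $4/3$ is attained; 2) for every Hessian, the largest possible saving equals an explicit count of its eigenvalues, up to absolute constants; 3) on a mixture of two Gaussians in dimension $d$, heavy ball with batch size one needs $O(d\log d)$ samples, which is nearly optimal among all algorithms. On the same problem, single-sample SGD needs $\Omega(d^{4/3})$ samples under any predetermined schedule. On a second such mixture it needs $\Omega(d^{5/4})$ samples with high probability, even if its learning rate adapts to the whole past. The saving comes from a commutator term in the exact stability condition, which spectral approximations of the noise do not see.

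## 1 Introduction

We study mini-batch Stochastic Gradient Descent (SGD) with heavy-ball momentum (Polyak, 1964):
$$w_{t+1}=w_t-\alpha\nabla L_{B_t}(w_t)+\beta(w_t-w_{t-1}).\tag{1}$$
Here $L_{B_t}$ is the loss on a random batch of $b$ samples. On a quadratic problem with condition number $\kappa$ and exact gradients, momentum reduces the number of iterations from $\kappa$ to $\sqrt\kappa$. Our goal is to determine whether it can also reduce the number of *samples*, and by how much.

Existing theory suggests that it cannot. Velikanov et al. (2023) solved the second-moment dynamics of (1) under their Spectrally Expressible (SE) approximation of the sampling noise. They found that the effective learning rate $\alpha_{\rm eff}=\alpha/(1-\beta)$ is bounded by a multiple of $b$, so that progress per sample is capped for all $\beta$. Related conclusions appear in Kidambi et al. (2018), Paquette & Paquette (2021) and Morwani et al. (2026). However, Velikanov et al. also showed that the true noise is not determined by the spectrum, and asked which properties of the data make their approximation accurate. We find that the non-spectral part of the noise is exactly the part that momentum can suppress.

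As an illustration, take a chain of correlated features, the first of which is nonzero only on rare samples of large norm. Plain SGD must keep its learning rate small enough for these samples, or it overshoots on the first feature again and again. With large momentum, the error propagates as a wave. It moves away from the rare feature and is absorbed along the rest of the chain. The admissible effective learning rate is then set by the average sample.

**Outline and main contributions.**

1. We replace the scalar noise generating function of the SE theory by a self-adjoint operator. This gives an **exact stability condition** for arbitrary data (Theorem 1) and the optimal sample cost up to absolute constants (Theorem 2). It also shows that the SE stability boundary (with $\tau=1$) is exact if and only if a certain leverage score is constant over the data.
2. Our main result is the **4/3 law** (Theorem 3): momentum can lower the sample cost from $S$ to $S^{3/4}$, and no further. We also find the **largest saving for each spectrum**, and show that it can be attained on ordinary heavy-tailed training sets (Theorem 4).
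3. We prove that at batch size one **learning rate schedules cannot replace momentum** (Theorem 5). A polynomial separation holds for individual runs, and against every rule that chooses the learning rate before seeing the current sample.

Related work is discussed in Appendix A. Complete proofs are in Appendices B–F.

## 2 The setting and the sample cost

Let $\psi\in\mathbb R^d$, $d\ge2$, be a random feature vector with $\mathbb E\|\psi\|^4<\infty$ and $H=\mathbb E\psi\psi^T\succ0$. The eigenvalues of $H$ are $\lambda_k$, the smallest is $\mu$, and $\kappa=\lambda_{\max}/\mu$. The loss is $L(w)=\frac12\mathbb E\langle\psi,w-w^*\rangle^2$. Batches consist of $b$ independent copies of $\psi$. A finite training set sampled with replacement is a special case.

Let $\alpha>0$, $|\beta|<1$, $\Delta_t=w_t-w^*$ and $\Delta_{-1}=\Delta_0$. The second-moment matrix $M_t$ of $(\Delta_t,\Delta_{t-1})$ has upper left block $C_t=\mathbb E\Delta_t\Delta_t^T$ and obeys
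$$M_{t+1}=AM_tA^T+\frac{\alpha^2}{b}\begin{pmatrix}\Sigma(C_t)&0\\0&0\end{pmatrix},\qquad A=\begin{pmatrix}(1+\beta)I-\alpha H&-\beta I\\ I&0\end{pmatrix},\tag{2}$$
where $\Sigma(C)=\mathbb E[(\psi\psi^T-H)C(\psi\psi^T-H)]$. We write
$$F(C)=\mathbb E(\psi^TC\psi)^2,\qquad\text{so that}\qquad \operatorname{Tr}[C\Sigma(C)]=F(C)-\operatorname{Tr}[CHCH].$$

Let $\rho$ be the spectral radius of the linear map (2). It is the exponential rate of the mean loss for the worst initial error, because $C_0=I$ gives $M_0+M_1\succ0$. We call SGD *stable* if $\rho<1$, and then define its *sample cost* as $b/(1-\rho)$. The optimal costs without and with momentum are the infima over stable parameters
$$S_{\rm sgd}=\inf_{\alpha,\,b;\ \beta=0}\frac{b}{1-\rho},\qquad S_{\rm hb}=\inf_{\alpha,\,\beta,\,b}\frac{b}{1-\rho}.$$

From Section 5 on we assume
$$\operatorname{Tr}H\ge2\lambda_{\max}.\tag{3}$$
This excludes data dominated by a single direction, for which one sample may already behave like a large batch. Any number larger than 1 can replace 2, at the price of different constants.

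Throughout, $C$ is a symmetric matrix, and entries $C_{kl}$ refer to an eigenbasis of $H$. The symbols $\lesssim,\asymp$ and the letters $c,c',c_1,c_2$ involve only absolute positive constants, unless stated otherwise.

## 3 Reduction to an operator generating function

Let $r$ be the spectral radius of $A$, and let $g_j(H)$ be the upper left block of $A^j$. Define the noise generating function
$$\mathcal U(z)C=\frac{\alpha^2}{b}\sum_{j\ge0}z^{j+1}g_j(H)\Sigma(C)g_j(H).$$
Let $\widetilde V(z)=\sum_tz^t(\mathbb E\Delta_t)(\mathbb E\Delta_t)^T$ be the signal generating function. Iterating (2) gives, whenever $z\rho<1$,
$$\widetilde C(z):=\sum_{t\ge0}z^tC_t=\widetilde V(z)+\mathcal U(z)\widetilde C(z).\tag{4}$$

Under the SE approximation, (4) reduces to a scalar equation. In general it does not. However, $\mathcal U(z)$ is self-adjoint in a suitable inner product, even though the momentum dynamics is not. The weights of this inner product are
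$$D_z(\lambda,\lambda')=\frac{1-\beta z}{1+\beta z}\left[\frac{(1+\beta)(\lambda+\lambda')}{\alpha}-\lambda\lambda'-\frac{(z-1)(1-\beta^2z)}{z\alpha^2}\right]+\frac{\beta z(\lambda-\lambda')^2}{1-\beta^2z^2}.\tag{5}$$

**Proposition 1.** *We have $\rho\ge r^2$. Let $z>0$ and $zr^2<1$. Then all $D_z(\lambda_k,\lambda_l)$ are positive, and $\mathcal U(z)$ is self-adjoint for the norm $\|C\|_z^2=\sum_{k,l}D_z(\lambda_k,\lambda_l)C_{kl}^2$. Moreover,*
$$\|\mathcal U(z)\|_z=\max_{C\ne0}\frac{F(C)-\operatorname{Tr}[CHCH]}{b\,\|C\|_z^2},$$
*and $z\rho<1$ if and only if $\|\mathcal U(z)\|_z<1$.*

## 4 Stability analysis

**The exact condition.** It is classical that $r<1$ if and only if $\alpha\lambda_{\max}<2(1+\beta)$. Setting $z=1$ in Proposition 1 gives the following, where $[H,C]=HC-CH$.

**Theorem 1.** *SGD is stable if and only if $\alpha\lambda_{\max}<2(1+\beta)$ and, for all $C\neq0$,*
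$$\frac{F(C)-\operatorname{Tr}[CHCH]}{b}<\frac{2}{\alpha_{\rm eff}}\operatorname{Tr}[HC^2]-\frac{1-\beta}{1+\beta}\operatorname{Tr}[CHCH]+\frac{\beta}{1-\beta^2}\big\|[H,C]\big\|_F^2.\tag{6}$$

At fixed $\alpha_{\rm eff}$, both conditions become weaker as $\beta$ grows. So increasing the momentum at a fixed effective learning rate never destabilizes SGD, on any data. The coefficient of the last term diverges as $\beta\to1$. Large momentum therefore suppresses every unstable covariance pattern that does not commute with $H$.

**When the SE condition is exact.** Assume $\alpha\lambda_{\max}<2(1+\beta)$ and define
$$\ell(\psi)=\psi^TE^{-1}\psi,\qquad E=\frac{2b}{\alpha_{\rm eff}}I+\Big(1-b\,\frac{1-\beta}{1+\beta}\Big)H\succ H.$$
For $b=1$, $\beta=0$ we have $\ell=\alpha\|\psi\|^2/2$. As $\beta\to1$, $\ell$ becomes a ridge leverage score. The stability condition $\widetilde U(1)<1$ of Velikanov et al., with their SE parameter $\tau=1$, reads $\mathbb E\ell<1$. Let $\alpha_{\rm SE}$ be the learning rate at which $\mathbb E\ell=1$.

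**Corollary 1.** *The condition $\mathbb E\ell^2<\mathbb E\ell$ is necessary for stability, and the condition "$\ell<1$ almost surely" is sufficient. In particular, $\alpha<\alpha_{\rm SE}$ is necessary for all data. It is also sufficient if and only if the score $\ell$ at $\alpha_{\rm SE}$ is almost surely constant.*

## 5 Sample savings from momentum

**The optimal cost.** For $s\in\{\mu,\infty\}$ put
$$q_s(\lambda,\lambda')=\frac{\lambda+\lambda'}2+\frac{(\lambda-\lambda')^2}{s},\qquad Q_s(C)=\sum_{k,l}q_s(\lambda_k,\lambda_l)C_{kl}^2=\operatorname{Tr}[HC^2]+\frac{\|[H,C]\|_F^2}{s}.$$
Define the noise levels $\Lambda_s=\max_{C\neq0}F(C)/Q_s(C)$. They satisfy
$$\operatorname{Tr}H\le\Lambda_\mu\le\Lambda_\infty\le\operatorname{ess\,sup}\|\psi\|^2.\tag{7}$$

**Theorem 2.** *Under assumption (3),*
$$\frac{\Lambda_\infty}{16\mu}\le S_{\rm sgd}\le\frac{\Lambda_\infty}{\mu},\qquad\frac{\Lambda_\mu}{16\mu}\le S_{\rm hb}\le\frac{25\Lambda_\mu}{\mu}.$$
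*Both upper bounds hold with $b=1$. If $K=\Lambda_\mu/\mu$, $\beta=1-\frac1{6K}$, $\alpha=(1-\beta)^2/\mu$ and $b=1$, then for every initial error*
$$\mathbb EL(w_t)\lesssim K^5e^{-t/(25K)}L(w_0).\tag{8}$$

Sampling proportionally to $\|\psi\|^2$, with unbiased reweighting, keeps $H$ and turns all inequalities in (7) into equalities. Thus momentum cannot beat importance sampling by more than a constant. It can, however, recover the gain of importance sampling without using per-sample norms or changing the sampling law. The next statement explains why the standard models do not show this.

**Proposition 2.** *We have $\Lambda_\mu=\Lambda_\infty$, and hence $S_{\rm hb}\asymp S_{\rm sgd}$, in each of the following cases:*

1. *$\Sigma$ maps functions of $H$ to functions of $H$. This holds whenever an SE approximation is exact.*
2. *The law of $\psi$ is invariant under sign changes of its coordinates in an eigenbasis of $H$.*

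This covers Gaussian, elliptical and translation-invariant models. It also covers one-hot data, since the sign of $\psi$ is irrelevant.

**The 4/3 law.** With the parameters of Theorem 2, mode $k$ oscillates at a frequency of about $\sqrt{\alpha\lambda_k}$. Two modes lose their phase relation within the damping time if $|\sqrt{\lambda_k}-\sqrt{\lambda_l}|\gtrsim\sqrt\mu$. Accordingly, we call
$$\{\lambda:\ j\le\sqrt{\lambda/\mu}<j+1\},\qquad j=1,2,\dots$$
the $j$-th *window*. The windows with $2^i\le j<2^{i+1}$ form the $i$-th *shell*. A window is *occupied* if it contains an eigenvalue. Let $W(H)$ be the largest number of occupied windows in one shell.

**Theorem 3.** *Let $H$ satisfy (3).*

1. *For every data distribution with Hessian $H$,*
$$\frac{S_{\rm sgd}}{S_{\rm hb}}\lesssim W(H)\le\min\Big\{d,\ \sqrt\kappa,\ \Big(\frac{\operatorname{Tr}H}{\mu}\Big)^{1/3}\Big\},\qquad\text{and therefore}\qquad S_{\rm sgd}\lesssim S_{\rm hb}^{4/3}.$$
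2. *There is a distribution with Hessian $H$ for which*
$$S_{\rm hb}\asymp\frac{\operatorname{Tr}H}{\mu},\qquad S_{\rm sgd}\asymp W(H)\,\frac{\operatorname{Tr}H}{\mu}.$$

*In particular, $\lambda_k=k^2$ with $k\le d$ and $d\ge5$ gives $S_{\rm hb}\asymp d^3$ and $S_{\rm sgd}\asymp d^4$, so the exponent $4/3$ is sharp.*

The idea of part 1 is to split $C$, within each shell, into $W(H)$ pieces that each couple the windows in pairs. The absolute value of such a piece almost commutes with $H$, so momentum cannot suppress it. Part 2 uses one rare sample spread evenly over the windows of a shell.

**Power-law spectra.** Let $\lambda_k=k^{-\nu}$ for $k\le d$, with $\nu>1$ and constants now depending on $\nu$. At most $dx^{-2/\nu}$ of the numbers $\sqrt{\lambda_k/\mu}=(d/k)^{\nu/2}$ lie in $[x,2x)$, and their spacing there is of order $x^{1+2/\nu}/d$. The number of occupied windows is thus largest at $x\asymp d^{\nu/(\nu+2)}$, and $W(H)\asymp d^{\nu/(\nu+2)}$. The largest possible saving takes the cost from $d^{\nu+\nu/(\nu+2)}$ down to $d^\nu$.

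**Heavy-tailed training sets.** The saving does not require specially designed data. Let $\psi_i=R_iH^{1/2}\zeta_i$, $i\le N$, be independent. Here $\zeta_i$ is a standard Gaussian vector, and the $R_i>0$ are i.i.d. and independent of the $\zeta_i$. Assume $\mathbb ER_i^2=1$ and $\mathbb P(R_i>x)\sim{\rm const}\cdot x^{-a}$ with $2<a<4$. The multivariate Student distribution with three degrees of freedom is an example. We run SGD on the uniform distribution over these $N$ points.

**Theorem 4.** *Let $\operatorname{Tr}H>2\lambda_{\max}$ and $\delta>0$. For all large $N$, with probability at least $1-\delta$ over the training set,*
$$\frac{S_{\rm sgd}}{S_{\rm hb}}\ge c(a,\delta)\,\frac{\sum_{k,l}\lambda_k\lambda_l/q_\infty(\lambda_k,\lambda_l)}{\sum_{k,l}\lambda_k\lambda_l/q_\mu(\lambda_k,\lambda_l)}.$$
*If $\lambda_k=k^\gamma$ for $k\le d$, with $0<\gamma\le2$, then the right side is at least $c(a,\delta,\gamma)\sqrt\kappa$.*

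On such data, the mean loss of single-sample SGD gains the full factor $\sqrt\kappa$ known from the deterministic case.

## 6 Momentum vs. learning rate schedules

Section 5 compares constant hyperparameters through the mean loss. This leaves two possibilities open. A schedule might imitate momentum, as Chebyshev steps do for exact gradients. Also, the mean loss of plain SGD might be dominated by rare runs. We now give examples in which neither explains the separation.

Fix integers $n\ge2$ and $m\ge8$, and put $p=\mu=n^{-2}$ and $D=mn^3$. Let $J$ be the $n\times n$ tridiagonal matrix with diagonal entries $3$ and neighboring entries $-1$, and let
$$B=2e_1e_1^T+(e_1-e_2)(e_1-e_2)^T.$$
Then $J-B\succeq0$, and its first row vanishes. Let $\psi=(\xi,\eta)$, where $\eta\sim\mathcal N(0,\mu I_D)$ is independent of $\xi\in(\mathbb R^m)^n$, and
$$\xi\sim\begin{cases}\mathcal N\big(0,\ p^{-1}B\otimes I_m\big)&\text{with probability }p,\\ \mathcal N\big(0,\ (1-p)^{-1}(J-B)\otimes I_m\big)&\text{otherwise.}\end{cases}\tag{9}$$
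This is the chain described in the introduction. Its dimension is $d=mn+D$, and its Hessian is $H=(J\otimes I_m)\oplus\mu I_D$.

Let $Z_t$ be the squared norm of the first $\mathbb R^m$-block of $\Delta_t$, and let $X_t$ be that of its $\mathbb R^D$-block. For the lower bounds we take $Z_0=\mu X_0=1$ and set the other blocks to zero, so that $L(w_0)=2$.

**Theorem 5.** *Let $b=1$. On problem (9), constant momentum with the parameters of Theorem 2 gives, for every initial error,*
$$\mathbb EL(w_t)\lesssim d^5e^{-ct/d}L(w_0).$$
*There are absolute constants $m_0,n_0$ such that for $n\ge n_0$ and $\delta\in(0,1)$, SGD without momentum satisfies the following.*

1. *Let $m=m_0$. For every deterministic sequence of real learning rates, $\mathbb EL(w_t)\ge\frac12\exp(-c't/d^{4/3})$ for all $t$.*
2. *Let $m=m_0$. For every constant learning rate, with probability at least $1-\delta$, we have $L(w_t)\ge\frac\delta2\exp(-c't/d^{4/3})$ for all $t$.*
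3. *Let $m=n$, and let each learning rate be an arbitrary measurable function of $w^*$ and the preceding samples. With probability at least $1-\delta$, we have $L(w_t)\ge\frac\delta2\exp(-c't/d^{5/4})$ for all $t$.*

Here heavy ball is optimal among all algorithms up to a logarithm. Indeed, if $w^*$ is an isotropic Gaussian vector in the last block, then $D/4$ samples leave three quarters of its variance undetermined.

## 7 Discussion

Momentum acts on the noise in two ways. On covariances that commute with the Hessian, it allows a larger batch at the same cost per sample. This is the effect described by spectral theories. On the remaining covariances, it averages the noise out through oscillations. We have shown that this second effect can give a polynomial saving of samples, and have found its largest size both overall and for each spectrum.

Our results concern finite-dimensional interpolating least squares. The upper bound in Theorem 3 compares constant hyperparameters. The lower bounds of Theorem 5 are for batch size one, and they do not cover rules such as clipping or normalization, which look at the current sample. We do not know whether the exponent $5/4$ for adaptive rules is optimal. It also remains to measure $\Lambda_\infty/\Lambda_\mu$ for linearized neural networks; both numbers are top eigenvalues of explicit operators.

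## Appendix A. Related work

**Generating functions and stability.** The decomposition into signal and noise generating functions, and the bound on $\alpha_{\rm eff}$ under the SE approximation, are due to Velikanov et al. (2023). For $\beta=0$, exact mean-square conditions were given by Ma & Ying (2021) and Mulayoff & Michaeli (2024). Theorem 1 reduces to the generalized eigenvalue threshold of the latter. Splitting stability into a deterministic condition and a condition on a noise loop is a standard use of positive operators (Schneider, 1965). Sharma et al. (2026) apply such a splitting to outer Nesterov momentum.

**Limits of heavy-ball momentum.** Kidambi et al. (2018) give instances on which heavy ball does not improve on SGD. Paquette & Paquette (2021) prove an equivalence of the two methods in a high-dimensional limit. Morwani et al. (2026) and Wang et al. (2026) quantify how heavy ball enlarges the critical batch size. For small learning rates, Yuan et al. (2016), Wang et al. (2024) and Andreyev et al. (2026) reduce momentum SGD to plain SGD with learning rate $\alpha_{\rm eff}$. This agrees with (6), where the commutator term is of lower order as $\alpha\to0$ at fixed $\beta$. To our knowledge, neither a polynomial saving of samples under (3) nor a matching limit on such savings has been published.

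**Positive results.** Bollapragada et al. (2022) and Garg & Dereziński (2026) prove that classical momentum reduces the number of iterations when the batch is enlarged. Other update rules accelerate SGD at a fixed batch size (Jain et al., 2018; Yarotsky & Velikanov, 2025; Yarotsky, 2025). The cost $\operatorname{Tr}H/\mu$ under importance sampling is due to Strohmer & Vershynin (2009); see also Needell et al. (2016).

**Dephasing.** The removal of off-diagonal terms by fast oscillations is known in physics as the secular approximation (Davies, 1974). The commutator in (6) is an exact counterpart of this mechanism for SGD.

## Appendix B. The generating function and stability

Call a linear map on symmetric matrices *positive* if it preserves positive semidefiniteness. We use two facts about a positive map $\mathcal T$.

- **(P1)** Its spectral radius is an eigenvalue. This is the Perron–Frobenius theorem for cones (Berman & Plemmons, 1994, Ch. 1).
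- **(P2)** For any $M\succ0$, the spectral radius is less than 1 if and only if $\sum_t\mathcal T^tM$ converges. This holds because every symmetric matrix lies between two multiples of $M$. In particular, $\mathcal TM\prec M$ is sufficient.

**Proof of Proposition 1.** Write the map (2) as $\mathcal A+\mathcal B$, where $\mathcal AM=AMA^T$. Both terms are positive maps. Put $\mathcal R=\sum_jz^j\mathcal A^j$. Grouping products by the number of factors $\mathcal B$ gives
$$\sum_tz^t(\mathcal A+\mathcal B)^tI=\sum_{i\ge0}(z\mathcal R\mathcal B)^i\mathcal RI.$$
The rearrangement is valid because all terms are positive semidefinite. By (P2), $z\rho<1$ if and only if $zr^2<1$ and $z\mathcal R\mathcal B$ has spectral radius less than 1. In particular, $\rho\ge r^2$. The map $\mathcal B$ depends only on the upper left block, so $z\mathcal R\mathcal B$ and $\mathcal U(z)$ have the same nonzero eigenvalues.

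Let $x_1,x_2$ be the roots of $x^2-\sigma x+\beta$, where $\sigma=1+\beta-\alpha\lambda$. Primes denote the same quantities for $\lambda'$. We have $g_j(\lambda)=\sum_{i=0}^jx_1^ix_2^{j-i}$. Summing geometric series,
$$\sum_jz^jg_j(\lambda)g_j(\lambda')=\frac{1-\beta^2z^2}{\prod_{i,i'}(1-zx_ix'_{i'})}=\frac{1-\beta^2z^2}{(1-\beta z)^2\big[(1+\beta z)^2-z\sigma\sigma'\big]+\beta z^2(\sigma-\sigma')^2}.$$
The numerator and denominator equal 1 at $z=0$, and they do not vanish while $zr^2<1$ (note that $|\beta|\le r^2$). So the sum is positive. Next,
$$(1+\beta z)^2-z\sigma\sigma'=z\big[(1+\beta)\alpha(\lambda+\lambda')-\alpha^2\lambda\lambda'\big]-(z-1)(1-\beta^2z).$$
Hence the sum equals $1/(z\alpha^2D_z(\lambda,\lambda'))$, and
$$(\mathcal U(z)C)_{kl}=\frac{\Sigma(C)_{kl}}{b\,D_z(\lambda_k,\lambda_l)}.$$
The map $\Sigma$ is self-adjoint for the Frobenius product, so $\mathcal U(z)$ is self-adjoint for $\|\cdot\|_z$. Its norm is therefore its spectral radius. By (P1), this is its largest eigenvalue, which is the stated maximum of the Rayleigh quotient. ∎

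**Proof of Corollary 1.** If $E_k$ are the eigenvalues of $E$, then $bD_1(\lambda_k,\lambda_k)=\lambda_k(E_k-\lambda_k)$. Substituting $C=E^{-1}$ into (6) gives $\mathbb E\ell^2<\mathbb E\ell$.

For sufficiency, write $\mathcal U(1)=\mathcal G\Sigma$, where the positive map $\mathcal G$ divides entries by $bD_1$. The matrix $P=H-H^2E^{-1}$ is positive definite, and $\mathcal GP=E^{-1}$. If $\ell<1$ almost surely, then
$$\Sigma\mathcal GP=\mathbb E[\ell\,\psi\psi^T]-H^2E^{-1}\prec P.$$
By (P2), the spectral radius of $\Sigma\mathcal G$, and hence of $\mathcal G\Sigma$, is less than 1.

For $\psi\ne0$, the score $\ell(\psi)$ is strictly increasing in $\alpha$. Its mean increases from 0 to a limit larger than 1 as $\alpha\lambda_{\max}\to2(1+\beta)$, so $\alpha_{\rm SE}$ is well defined. For $\alpha\ge\alpha_{\rm SE}$ we have $\mathbb E\ell^2\ge(\mathbb E\ell)^2\ge\mathbb E\ell$, so SGD is unstable. If $\ell=1$ almost surely at $\alpha_{\rm SE}$, then $\ell<1$ for all smaller $\alpha$. Otherwise $\mathbb E\ell^2>\mathbb E\ell$ at $\alpha_{\rm SE}$, and by continuity also slightly below it. ∎

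## Appendix C. The optimal sample cost

### C.1 Properties of the noise levels

The first inequality in (7) follows by taking $C=I$. The last follows from $(\psi^TC\psi)^2\le\|\psi\|^2\,\psi^TC^2\psi$.

The maximum defining $\Lambda_s$ is attained at some $C\succeq0$. Indeed, replacing $C$ by $|C|=(C^2)^{1/2}$ does not decrease $F$ and preserves $\operatorname{Tr}[HC^2]$. It does not increase $\|[H,C]\|_F$, as one sees in an eigenbasis of $C$.

For a symmetric matrix $P$, the Cauchy–Schwarz inequality gives
$$\max_{C\ne0}\frac{(\operatorname{Tr}[PC])^2}{Q_s(C)}=\sum_{k,l}\frac{P_{kl}^2}{q_s(\lambda_k,\lambda_l)}.\tag{10}$$
In particular, $(\operatorname{Tr}[HC])^2\le\operatorname{Tr}H\cdot Q_\infty(C)$.

Finally, for $\phi\sim\mathcal N(0,P)$ and $C\succeq0$,
$$\mathbb E(\phi^TC\phi)^2=(\operatorname{Tr}[PC])^2+2\operatorname{Tr}[PCPC]\le3(\operatorname{Tr}[PC])^2.\tag{11}$$

### C.2 Proof of Theorem 2

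**Lower bounds.** Take any stable $(\alpha,\beta,b)$ and put $T=1/(1-\rho)$. Since $\rho\ge r^2\ge|\beta|$, we have $\beta/(1-\beta^2)\le T/2$ and $1-r\ge1/(2T)$.

The roots $x_1,x_2$ for $\lambda=\mu$ satisfy $(1-x_1)(1-x_2)=\alpha\mu$. Suppose they are real, with $x_1\ge x_2$. Then $x_1\le r$ and $x_2\le\sqrt{\max(\beta,0)}$, so $1-x_2\ge(1-\beta)/2$. If they are not real, then $|1-x_i|\ge1-\sqrt\beta$, which is at least both $1-r$ and $(1-\beta)/2$. In either case $\alpha\mu\ge(1-r)(1-\beta)/2$, and so $2/\alpha_{\rm eff}\le8\mu T$.

Insert these bounds into (6) and use $0\le\operatorname{Tr}[CHCH]\le\lambda_{\max}\operatorname{Tr}[HC^2]$. We obtain
$$F(C)\le(8\mu bT+\lambda_{\max})\,Q_\mu(C).$$
By (3) and (7), $\lambda_{\max}\le\Lambda_\mu/2$. Hence $bT\ge\Lambda_\mu/(16\mu)$. If $\beta=0$, the commutator is absent from (6), and the same argument applies with $Q_\infty$ and $\Lambda_\infty$.

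**Upper bound without momentum.** Take $b=1$ and $\alpha=1/\Lambda_\infty$, so that $r=1-\alpha\mu$. If $1/z>1-\alpha\mu$, then $zr^2<1$ and
$$D_z(\lambda,\lambda')+\lambda\lambda'=\frac{\lambda+\lambda'}\alpha-\frac{1-1/z}{\alpha^2}>\Lambda_\infty\,q_\infty(\lambda,\lambda').$$
Proposition 1 gives $z\rho<1$. Thus $\rho\le1-\mu/\Lambda_\infty$.

**Upper bound with momentum.** Put $h=1/(6K)$, $\beta=1-h$, $\alpha=h^2/\mu$, $b=1$ and $z=1+h/4$. Since $K\ge\kappa$, we have $(1-\sqrt\beta)^2<h^2\le\alpha\lambda_k\le h/6$. So all roots are non-real and $r^2=\beta$. Also $3h/4\le1-\beta z\le h$.

In the bracket of (5) we have
$$1+\beta\ge\frac32,\qquad\lambda\lambda'\le\frac{\lambda+\lambda'}{4\alpha},\qquad0\le\frac{(z-1)(1-\beta^2z)}{z\alpha^2}\le\frac{h^2}{2\alpha^2}\le\frac{\lambda+\lambda'}{4\alpha}.$$
The factor in front of the bracket is at least $3h/8$. The coefficient of $(\lambda-\lambda')^2$ is at least $1/(3h)$. Therefore
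$$D_z\ge\frac{\mu}{3h}\,q_\mu=2\Lambda_\mu q_\mu.$$
By Proposition 1, $\|\mathcal U(z)\|_z\le1/2$ and $\rho<1/z\le1-1/(25K)$.

It remains to prove (8). Equation (4) gives $\|\widetilde C\|_z\le2\|\widetilde V\|_z$, and (5) gives $D_z\lesssim\lambda_{\max}^2/h$. Using (10) and (7),
$$2z^t\,\mathbb EL(w_t)\le\operatorname{Tr}[H\widetilde C]\le\|\widetilde C\|_z\lesssim\lambda_{\max}h^{-1/2}\operatorname{Tr}\widetilde V.$$
We have $\mathbb E\Delta_t=(g_t(H)-\beta g_{t-1}(H))\Delta_0$ with $g_{-1}=0$, and $|g_t(\lambda_k)|\le(t+1)\beta^{t/2}$. Hence
$$\operatorname{Tr}\widetilde V\le\|\Delta_0\|^2\sum_t(2t+1)^2(\beta z)^t\lesssim h^{-3}L(w_0)/\mu.$$
Since $\kappa h^{-7/2}\lesssim K^5$, this proves (8). ∎

### C.3 Proof of Proposition 2

Define $\mathcal T$ by $(\mathcal TC)_{kl}=(\Sigma(C)+HCH)_{kl}/q_\infty(\lambda_k,\lambda_l)$. This map is self-adjoint for $Q_\infty$. Its top eigenvalue is $\Lambda_\infty$, with an eigenvector $C\succeq0$ by C.1.

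In case 1, $\mathcal T$ preserves the space of functions of $H$. In case 2, it preserves the space of diagonal matrices. Either space contains $I$. The $Q_\infty$-product of $C$ and $I$ is $\operatorname{Tr}[HC]>0$, so the orthogonal projection of $C$ onto that space is nonzero. This projection is again a top eigenvector, and it commutes with $H$. Hence $\Lambda_\mu=\Lambda_\infty$.

An exact SE approximation means that, for all $f$ and $C$,
$$\operatorname{Tr}[f(H)\Sigma(C)]=\tau_1\operatorname{Tr}[HC]\operatorname{Tr}[Hf(H)]-\tau_2\operatorname{Tr}[H^2f(H)C].$$
Since $\Sigma$ is self-adjoint, $\Sigma(f(H))$ is then a function of $H$. ∎

## Appendix D. Proof of Theorem 3

Write $W=W(H)$. Note that $F^{1/2}$ is a seminorm.

### D.1 The upper bound

**Step 1: matrices that are block diagonal over windows.** If $\lambda,\lambda'$ lie in one window, then
$$(\lambda-\lambda')^2/\mu\le(\sqrt\lambda+\sqrt{\lambda'})^2\le4q_\infty(\lambda,\lambda').$$
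So $F(C)\le5\Lambda_\mu Q_\infty(C)$ for such matrices.

**Step 2: matrices that are block diagonal over shells.** In each shell, label the occupied windows by distinct residues modulo $W$. For a residue $v$, let $C^{(v)}$ retain the blocks of $C$ between windows of the same shell whose labels sum to $v$. Then
$$C=\sum_vC^{(v)},\qquad Q_\infty(C)=\sum_vQ_\infty(C^{(v)}).$$
In $C^{(v)}$, each window is coupled to at most one window. Hence $(C^{(v)})^2$, and therefore $|C^{(v)}|$, is block diagonal over windows. We also have $Q_\infty(|C^{(v)}|)=Q_\infty(C^{(v)})$. By Step 1,
$$F(C)\le W\sum_vF(|C^{(v)}|)\le5W\Lambda_\mu Q_\infty(C).$$

**Step 3: general matrices.** Let $\Pi_i$ be the spectral projection of the $i$-th shell, whose eigenvalues lie in $[4^i\mu,4^{i+1}\mu)$. Write $C=\sum_{j\ge0}C_{[j]}$, where $C_{[j]}$ retains the blocks between shells at distance $j$. Fix $j\ge1$ and put
$$G_i=\Pi_iC\Pi_{i+j},\qquad P=\sum_i(G_iG_i^T)^{1/2},\qquad P'=\sum_i(G_i^TG_i)^{1/2}.$$
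The singular value decompositions of the $G_i$ give
$$|\psi^TC_{[j]}\psi|\le2\sum_i|\psi^TG_i\psi|\le2^{j/2}\,\psi^TP\psi+2^{-j/2}\,\psi^TP'\psi.$$
Both $P$ and $P'$ are block diagonal over shells. Since $Q_\infty(C)\ge\sum_i4^{i+j}\mu\|G_i\|_F^2$, we have
$$Q_\infty(P)\le4^{1-j}Q_\infty(C),\qquad Q_\infty(P')\le4Q_\infty(C).$$
Step 2 now yields $F(C_{[j]})^{1/2}\le4\cdot2^{-j/2}\big(5W\Lambda_\mu Q_\infty(C)\big)^{1/2}$. It also applies directly to $C_{[0]}$. Since $1+4\sum_{j\ge1}2^{-j/2}<11$, summing over $j$ gives
$$\Lambda_\infty\le605\,W\Lambda_\mu.$$
By Theorem 2, $S_{\rm sgd}\lesssim WS_{\rm hb}$.

**Step 4: counting windows.** Clearly $W\le d$ and $W\le\sqrt\kappa$. Suppose the $i$-th shell has $W$ occupied windows. Then $2^i\ge W$, so $H$ has at least $W$ eigenvalues of size at least $W^2\mu$. By (7) and Theorem 2,
$$W^3\le\operatorname{Tr}H/\mu\le16S_{\rm hb}.$$
This proves part 1.

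### D.2 The extremal distribution

Let the $i$-th shell have $W$ occupied windows, and put $\bar\lambda=4^i\mu$. Choose one unit eigenvector from each of these windows, and let $u$ be their sum divided by $\sqrt W$. Then $\bar\lambda uu^T\preceq H$. Put $p=\bar\lambda/(2W\operatorname{Tr}H)\le1/2$.

With probability $p$, let $\psi=(\bar\lambda/p)^{1/2}u$. Otherwise, draw $\psi$ from $\mathcal N\big(0,(H-\bar\lambda uu^T)/(1-p)\big)$. This distribution has Hessian $H$. Testing with $C=uu^T$ gives
$$\Lambda_\infty\ge\frac{\bar\lambda^2/p}{4\bar\lambda}=\frac{W\operatorname{Tr}H}2.$$

If $\lambda,\lambda'$ lie in windows $j,j'$ of this shell, then $q_\mu(\lambda,\lambda')\ge\bar\lambda\big(1+4(|j-j'|-1)_+^2\big)$. The sum of the reciprocals of these bounds over $j'$ is at most $4/\bar\lambda$. So (10) gives $(u^TCu)^2\le4Q_\mu(C)/(W\bar\lambda)$. By (11), for $C\succeq0$,
$$F(C)\le\frac{\bar\lambda^2}p(u^TCu)^2+6(\operatorname{Tr}[HC])^2\le14\operatorname{Tr}H\cdot Q_\mu(C).$$
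Thus $\Lambda_\mu\asymp\operatorname{Tr}H$. Together with D.1, we get $\Lambda_\infty\asymp W\operatorname{Tr}H$. Theorem 2 completes the proof. ∎

## Appendix E. Proof of Theorem 4

The empirical Hessian converges almost surely to $H$. So for large $N$ it satisfies (3), and its forms $Q_\mu,Q_\infty$ are within a factor 2 of those of $H$. Up to absolute constants, we may therefore compute $\Lambda_\mu,\Lambda_\infty$ with the forms of $H$.

Put
$$\Gamma_s(\zeta)=\sum_{k,l}\frac{\lambda_k\lambda_l\,\zeta_{(k)}^2\zeta_{(l)}^2}{q_s(\lambda_k,\lambda_l)},\qquad\overline\Gamma_s=\sum_{k,l}\frac{\lambda_k\lambda_l}{q_s(\lambda_k,\lambda_l)},$$
where $\zeta_{(k)}$ are the eigencoordinates of $\zeta$. Let $i_*$ be the index of the largest $R_i$. Applying (10) to each $P=\psi_i\psi_i^T$ gives
$$N\Lambda_\infty\ge R_{i_*}^4\Gamma_\infty(\zeta_{i_*}),\qquad N\Lambda_\mu\le\sum_iR_i^4\Gamma_\mu(\zeta_i).$$

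Condition on the $R_i$. We have $\mathbb E\Gamma_\mu(\zeta)\le3\overline\Gamma_\mu$. The ratio $\Gamma_\infty(\zeta)/\overline\Gamma_\infty$ is a convex combination of the products $\zeta_{(k)}^2\zeta_{(l)}^2$. By convexity and the Cauchy–Schwarz inequality,
$$\mathbb E\big(\Gamma_\infty(\zeta)/\overline\Gamma_\infty\big)^{-1/8}\le\mathbb E|\zeta_{(1)}|^{-1/2}<\infty.$$
Markov's inequality now shows that, with probability at least $1-\delta/3$,
$$\frac{\Lambda_\infty}{\Lambda_\mu}\ge c(\delta)\,\frac{\max_iR_i^4}{\sum_iR_i^4}\cdot\frac{\overline\Gamma_\infty}{\overline\Gamma_\mu}.$$

The ratio of the maximum to the sum is scale invariant, so we may take the tail constant to be 1. For fixed $y>0$, as $N\to\infty$,
$$\mathbb P\big(\max_iR_i\le yN^{1/a}\big)\to e^{-y^{-a}},\qquad N\,\mathbb E\big[R_1^4;\,R_1\le yN^{1/a}\big]\sim\frac{a}{4-a}\,y^{4-a}N^{4/a}.$$
Hence this ratio is at least $c(a,\delta)$ with probability at least $1-\delta/3$ for large $N$. Theorem 2 gives the first claim.

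Now let $\lambda_k=k^\gamma$. Then $\mu=1$ and $\overline\Gamma_\infty\ge\sum_{k,l}\min(\lambda_k,\lambda_l)\gtrsim d^2\lambda_{\max}$. Moreover,
$$q_\mu\ge q_\infty\cdot\big(1+(\sqrt{\lambda_k}-\sqrt{\lambda_l})^2\big),\qquad|\sqrt{\lambda_k}-\sqrt{\lambda_l}|\ge\tfrac\gamma2d^{\gamma/2-1}|k-l|.$$
So $\overline\Gamma_\mu\le c(\gamma)\lambda_{\max}d^{2-\gamma/2}$. The ratio $\overline\Gamma_\infty/\overline\Gamma_\mu$ is thus at least of order $d^{\gamma/2}=\sqrt\kappa$. ∎

## Appendix F. Proof of Theorem 5

### F.1 SGD with momentum

The matrix $J$ has eigenvalues $3-2\cos\vartheta_k\in(1,5)$, where $\vartheta_k=\pi k/(n+1)$. Its eigenvectors have entries $\sqrt{2/(n+1)}\sin(i\vartheta_k)$. Since $B$ is supported on the first two coordinates, in this eigenbasis $|B_{kl}|\lesssim\sin\vartheta_k\sin\vartheta_l/n$. Also,
$$2|\cos\vartheta_k-\cos\vartheta_l|=4\sin\frac{\vartheta_k+\vartheta_l}2\,\Big|\sin\frac{\vartheta_k-\vartheta_l}2\Big|\ge\frac{|k-l|}{n}\sin\vartheta_k.$$
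Hence $q_\mu\ge\sin^2\vartheta_k\,(1+(k-l)^2)$ for this pair of eigenvalues, and $\sum_{k,l}B_{kl}^2/q_\mu\lesssim1/n$.

Put $\widehat B=(B\otimes I_m)\oplus0$. The two components of the mixture have covariances at most $p^{-1}\widehat B+H$ and $2H$. We have $\operatorname{Tr}H=4mn$, so (3) holds. By (10) and (11), for $C\succeq0$,
$$F(C)\lesssim(\operatorname{Tr}[HC])^2+p^{-1}(\operatorname{Tr}[\widehat BC])^2\lesssim\Big(mn+n^2\cdot\frac mn\Big)Q_\mu(C).$$
Therefore $K=\Lambda_\mu/\mu\asymp mn^3\asymp d$, and (8) gives the first claim.

### F.2 One step without momentum

**Lemma 1.** *Consider one step with $b=1$, $\beta=0$ and learning rate $\alpha\in\mathbb R$, from a state with $X,Z>0$. Put $a=|\alpha|mn^2$ and $u=\min(a,n)$. The new values $X',Z'$ are almost surely positive, and*
$$\mathbb EX'\ge X\exp\Big(-\frac{4u}{mn^4}\Big),\qquad\mathbb EZ'\ge Z\exp\Big(\frac{u^2-8}{mn^2}\Big),\tag{12}$$
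$$\mathbb E\frac X{X'}\le\exp\Big(\frac{c_1(1+u)}{mn^4}\Big),\qquad\mathbb E\frac Z{Z'}\le\exp\Big(\frac{4-c_2\min(a^2,m)}{mn^2}\Big).\tag{13}$$

*Proof.* After division by its norm, either block is updated as $x\mapsto x-yg$. Here $x$ is a unit vector, $g$ is a standard Gaussian vector, and $y$ is a rescaled residual. Write $g_1=\langle g,x\rangle$ and $Y=\|x-yg\|^2$.

**The first block.** It changes only on a sample from the rare component, and we condition on this event. Then $y=\alpha\sqrt{3/(pZ)}\,\langle\psi,\Delta\rangle$ is jointly Gaussian with $g$. Since $B\succeq2e_1e_1^T$, its variance $s^2$ satisfies $s^2\ge6\alpha^2/p^2=6a^2/m^2$.

Choose $m-2$ orthonormal directions orthogonal to both $x$ and $\mathbb E[yg]$. The squared norm $\chi$ of $g$ along them has the $\chi^2_{m-2}$ law and is independent of $(y,g_1)$. We have $Y\ge(1-yg_1)^2+y^2\chi$. The minimum of $(1-yg_1)^2+y^2\chi/2$ over $y$ is $(1+2g_1^2/\chi)^{-1}$. Hence
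$$Y\ge\frac1{1+2g_1^2/\chi}+\frac{y^2\chi}2,\qquad\frac1Y\le\frac1{1+y^2\chi/2}+\frac{2g_1^2}\chi.$$
Note that $\mathbb E[2g_1^2/\chi]=2/(m-4)\le4/m$.

The first inequality gives $\mathbb EY\ge1+(2a^2-4)/m$. The event $\{y^2\ge s^2,\ \chi\ge m/2\}$ has probability bounded below by an absolute constant. So the second inequality gives $\mathbb EY^{-1}\le1+(4-c_2\min(a^2,m))/m$.

Removing the conditioning multiplies both deviations from 1 by $p=n^{-2}$. This proves the second bound in (13). It also gives $\mathbb EZ'\ge(1+v)Z$ with $v=(2u^2-4)/(mn^2)\in[-\frac14,\frac14]$. On this interval $\log(1+v)\ge\min(v/2,2v)$, which proves the second bound in (12).

**The last block.** Condition on $\xi$. Then $y=\varepsilon g_1+\omega$, where $\omega$ is a constant, $\varepsilon=\alpha\mu$, and $|\varepsilon|=a/(mn^4)$. Moreover,
$$Y=1-2yg_1+y^2(g_1^2+\chi),$$
where now $\chi\sim\chi^2_{D-1}$ is independent of $g_1$. Thus
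$$\mathbb EY\ge1-2\varepsilon+D\varepsilon^2\ge1-\min(2|\varepsilon|,1/D)\ge1-\frac{2u}{mn^4},$$
which proves the first bound in (12).

Minimizing $Y$ over $y$ gives $Y^{-1}\le1+g_1^2/\chi$. Hence $\mathbb EY^{-1}\le1+1/(D-3)$. This proves the first bound in (13) when $a\ge n$.

For $a<n$, let $\varphi$ denote clipping to $[-\frac12,\frac12]$. We claim that $Y^{-1}-1\le\varphi(2yg_1)$ on the event $\{\chi\ge7g_1^2\}$. There are three cases.

- If $2yg_1>\frac12$, the claim follows from $Y^{-1}\le8/7$.
- If $2yg_1<-\frac12$, then $Y>\frac32+8y^2g_1^2>2$.
- Otherwise,
$$Y^{-1}-1-2yg_1=\frac{y^2\big(4g_1^2-(g_1^2+\chi)(1+2yg_1)\big)}Y\le0.$$

Now $\varphi(2yg_1)\le\varphi(2\omega g_1)+2|\varepsilon|g_1^2$. The first term is odd in $g_1$ and the event is even, so this event contributes at most $2|\varepsilon|$ to $\mathbb E[Y^{-1}-1]$. Its complement contributes at most $7\,\mathbb E[g_1^4/\chi^2]\lesssim D^{-2}\le1/(mn^4)$. This proves the first bound in (13). ∎

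### F.3 The three lower bounds

Since $J\succeq I$, for every $\theta\in[0,1]$ we have
$$2L(w_t)\ge\mu X_t+Z_t\ge(\mu X_t)^{1-\theta}Z_t^\theta.\tag{14}$$
The same inequality holds with $L,X_t,Z_t$ replaced by their means. We also use Ville's inequality: a nonnegative supermartingale started at 1 ever exceeds $1/\delta$ with probability at most $\delta$. Fix an integer $m_0\ge\max(8,4/c_2)$ and $n_0\ge\max(8,\sqrt{c_1/c_2})$.

**Part 1.** For deterministic learning rates, (12) applies to the unconditional means. Take $\theta=n^{-2}$. At each step, the logarithm of $(\mu\,\mathbb EX_t)^{1-\theta}(\mathbb EZ_t)^\theta$ changes by at least
$$\frac{u^2-4u-8}{mn^4}\ge-\frac{12}{mn^4}.$$
For $m=m_0$ we have $n^4\asymp d^{4/3}$, and (14) gives the claim.

**Part 2.** If $a^2\ge m_0$, then $1/Z_t$ is a supermartingale by (13). Otherwise $u\le\sqrt{m_0}$, and $e^{-ct/n^4}/(\mu X_t)$ is a supermartingale for a suitable $c$. Apply Ville's inequality and (14), with $\theta=1$ or $\theta=0$ respectively.

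**Part 3.** Let $m=n$ and $\theta=(c_1/c_2)n^{-2}\le1$, and put $\Phi_t=(\mu X_t)^{-(1-\theta)}Z_t^{-\theta}$. Given the past, the learning rate is fixed, so (13) applies. Note that $\min(a^2,n)\ge u-1$. By Hölder's inequality,
$$\mathbb E\Big[\frac{\Phi_{t+1}}{\Phi_t}\,\Big|\,\text{past}\Big]\le\exp\Big(\frac{c_1(1+u)+(c_1/c_2)\big(4-c_2(u-1)\big)}{n^5}\Big)=\exp\Big(\frac{2c_1+4c_1/c_2}{n^5}\Big).$$
The right side does not depend on the learning rate. So $e^{-ct/n^5}\Phi_t$ is a supermartingale with $c=2c_1+4c_1/c_2$. Since $n^5\asymp d^{5/4}$, Ville's inequality and (14) complete the proof. ∎
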